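\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{How Many Function Evaluations Does a Model Save?\\ Near-Optimal Gradient Compensation for Every Convex Model}
\author{Claude}
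\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the number of function evaluations needed to minimize the sum of a known convex model and an unknown smooth convex residual. The result holds for each individual model, at every accuracy, and over all randomized algorithms. In dimension $n$, the answer is $n+\max_m m\min\{m,\chi_m\}$, where $\chi_m$ measures how far the model remains nearly affine in $m$ directions at once. The model may be nonsmooth and may include arbitrary convex constraints. The upper bound is attained by a gradient compensation algorithm that refreshes different components of the compensation at different frequencies. Rejected steps are passed to a new cutting-plane method, which works without ever learning the normals of its cuts. The result settles, up to logarithmic factors, the smooth Euclidean case of a question of Dorn et al.\ on derivative-free optimization with a general known regularizer.
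\end{abstract}

\section{Introduction}

When a policy is optimized on a physical system, each evaluation of the cost is an experiment, whereas an approximate model can be consulted at will. Li and Han~\cite{li} captured this situation by writing the cost as $f=\hat f+r$, with a known model $\hat f$ and a smooth black-box residual $r$. Their gradient compensation algorithm takes steps on the model, tests them on the true cost, and occasionally spends $n$ evaluations to measure $\nabla r$, where $n$ is the dimension. Their work raises a basic question. Given a model, how few evaluations can suffice, and which property of the model decides this number?

In this paper, we answer the question for convex problems. We associate with every convex model a sequence $\chi_1\ge\dots\ge\chi_n$ that describes the sets on which it is nearly affine. We prove that the optimal number of evaluations is
\begin{equation}\label{eq:intro}
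\tilde\Theta\Big(n+\max_{1\le m\le n} m\min\{m,\chi_m\}\Big),
\end{equation}
where the tilde hides powers of a logarithm of the dimension and the accuracy. The formula identifies the models for which the entire optimization costs no more than polylogarithmically many gradients. These include models that are not strongly convex.

The main contribution is the upper bound, which rests on two ideas. First, the compensation is split into orthogonal components chosen from the geometry of the model, and a component of dimension $2^j$ is refreshed once every $2^j$ accepted steps. A compensated step then costs only $O(\log n)$ evaluations on average. Second, a rejected step yields a cutting plane. Its normal is too expensive to measure, so we develop a cutting-plane method that needs only a small random sketch of each normal.

\paragraph{Related work}

Qu et al.~\cite{qu} used a model to initialize a model-free method, and Li and Han~\cite{li} used it throughout the optimization. Chayti et al.~\cite{chayti} tracked the residual gradient from function values in stochastic nonconvex problems. None of these works determines the complexity of a given model.

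The closest work is that of Dorn et al.~\cite{dorn}, whose oracle and problem class we use. They proved a lower bound for smooth convex minimization from exact values. They transferred it to known regularizers through the radii of balls in images of sublevel sets, and left the sharp complexity for general regularizers open. The second term in~\eqref{eq:intro} is their bound, maximized over affine tilts of the model. We show that this bound is attained for every model, apart from an additive term $n$, which we prove is always necessary.

Earlier upper bounds match~\eqref{eq:intro} in special cases. Accelerated methods~\cite{nesterov,spokoiny} spend order $n$ evaluations for each iteration of the optimal worst-case first-order rate. Protasov's method~\cite{protasov} uses $\tilde O(n^2)$ evaluations. Gorbunov et al.~\cite{gorbunov} reduced the dimension factor to $\sqrt n$ for unconstrained problems with a minimizer of small $\ell_1$-norm. Nonuniform coordinate descent~\cite{nuacdm} exploits the spectrum of an unconstrained, strongly convex quadratic model. When full gradients are available, the shape of the feasible set has recently been used to improve rates~\cite{bullins,martinez,loginov}.

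Our algorithm also draws on level methods~\cite{lnn,lan} and on the momentum toward a stored point used in Katyusha~\cite{katyusha}. The sources of the other techniques are given where they are used.

\section{Background: Composite optimization from function values}

We consider the problem
\begin{equation}\label{eq:opt}
\underset{x\in X}{\operatorname{minimize}}\quad f(x)=\hat f(x)+r(x),
\end{equation}
with optimal value $f^\star$ and a fixed optimal solution $x^\star$.

\begin{assumption}\label{as:model}
The set $X\subset\R^n$ is compact and convex, with nonempty interior and diameter $R$. The model $\hat f$ is convex and continuous on $X$. Both are known.
\end{assumption}

\begin{assumption}\label{as:res}
The residual $r\colon\R^n\to\R$ is convex and differentiable, and $\nabla r$ is $L$-Lipschitz in the Euclidean norm for a known $L>0$.
\end{assumption}

\begin{assumption}\label{as:oracle}
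One function evaluation returns $r(x)$ at a chosen $x\in\R^n$. All other computation is free.
\end{assumption}

A nonconvex $L_r$-smooth residual is also covered whenever $\hat f$ is $L_r$-strongly convex. Moving $L_r\|x\|^2/2$ from the model to the residual then gives exactly the class in Assumption~\ref{as:res}, with $L=2L_r$.

\begin{definition}
The \emph{evaluation complexity} $N^\star$ of the model is the smallest fixed budget of evaluations with which a randomized Borel algorithm returns, for every admissible $r$, a point $x\in X$ satisfying $f(x)-f^\star\le\eps$ with probability at least $2/3$.
\end{definition}

By smoothness,
\begin{equation}\label{eq:fd}
\Big|\frac{r(q+\eta v)-r(q)}{\eta}-\ip{\nabla r(q)}{v}\Big|\le \frac{L\eta\|v\|^2}{2}.
\end{equation}
Hence two evaluations give a directional derivative to any prescribed positive tolerance.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $Z$ is a standard Gaussian vector. We write $P_F$ for the orthogonal projection onto $F$, $P_F^\perp=I-P_F$, and $\|x\|_M^2=x^\top Mx$. For a symmetric compact convex set $\cC$, we denote its gauge by $\|\cdot\|_\cC$, its support function by $\|y\|_\cC^*=\max_{x\in\cC}\ip yx$, and its Gaussian width by $\omega(\cC)=\E\|Z\|_\cC^*$.

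We use the following known results. The first three can be found in~\cite{pisier,agm}. In them, $\cC\subset\R^d$ is a symmetric convex body, $K\subset\R^d$ is any convex body, and $\mathbb B$ is the Euclidean unit ball.
\begin{enumerate}
\item[(F1)] (Figiel--Tomczak-Jaegermann, Pisier.) There is a matrix $A\succ0$ with $\E\|AZ\|_\cC=1$ and $\E\|A^{-1}Z\|_\cC^*\le Cd\log(2d)$.
\item[(F2)] (Milman's low $M^*$-estimate, in dual form.) Some orthogonal projection of $\cC$ of dimension $\lceil d/2\rceil$ contains a ball of that dimension with radius $c\sqrt d/\E\|Z\|_\cC$.
\item[(F3)] (Urysohn, Rogers--Shephard.) We have $\omega(\cC)\ge c\sqrt d\,(\vol\cC/\vol\mathbb B)^{1/d}$ and $\vol(K-K)\le4^d\vol K$.
\item[(F4)] (Dorn et al.~\cite[Theorem 2.1]{dorn}.) Let $0<\eps'\le L\rho^2/32$. Suppose a randomized algorithm finds an $\eps'$-minimizer with probability at least $2/3$ for every convex $L$-smooth function on $\R^m$ that has a minimizer of norm at most $\rho$. Then its budget of exact values is at least $(m/4096)\min\{m,\sqrt{L\rho^2/\eps'}\}$. Queries and outputs are unrestricted.
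\end{enumerate}

\section{Proposed framework}

\subsection{The flatness of a model}

The residual can cancel any affine part of the model. The model therefore offers little guidance on a set where it is nearly affine.

\begin{definition}
For an affine function $\ell$ with $\ell\le\hat f$ on $X$ and for $\Delta>0$, the set
\[
S(\ell,\Delta)=\{x\in X:\hat f(x)\le\ell(x)+\Delta\}
\]
is a \emph{section} of the model. For a nonempty compact convex set $S$, let $\rho_m(S)$ be the largest radius of an $m$-dimensional ball, with any center, contained in an $m$-dimensional orthogonal projection of $S$. The \emph{flatness profile} and the \emph{flatness index} of the model are
\begin{equation}\label{eq:index}
\chi_m=\sup_{\ell,\ \Delta\ge\eps}\rho_m\big(S(\ell,\Delta)\big)\sqrt{L/\Delta},
\qquad
\cD=\max_{1\le m\le n}m\min\{m,\chi_m\},
\end{equation}
where the supremum is over nonempty sections.
\end{definition}

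\begin{example}
The model $\hat f(x)=\|x\|_1$ on $[-1,1]^n$ has small sublevel sets near its minimum. However, it has a section containing $[0,1]^n$ for every $\Delta>0$. Sections, rather than sublevel sets, are needed to detect this flat region.
\end{example}

The following theorem states that $n$ and $\cD$ determine the complexity. We write
\[
N=n+\cD,\qquad \Lambda=\log(2+n+LR^2/\eps).
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:oracle}, for every model and every $\eps>0$,
\[
c\,(n+\cD)\ \le\ 1+N^\star\ \le\ C\,(n+\cD)\,\Lambda^{18}.
\]
\end{theorem}

We have not tried to optimize the power of $\Lambda$.

\subsection{Gradient compensation on several time scales}\label{sec:alg}

The algorithm maintains a point $\bar x\in X$, an affine minorant $\ell$ of $\hat f$, and a number $\Delta$. We call the state $(\bar x,\ell,\Delta)$ \emph{valid} if
\begin{equation}\label{eq:valid}
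\ell(x^\star)+r(x^\star)\ge f(\bar x)-\Delta .
\end{equation}
Since $\ell\le\hat f$ and $f^\star\le f(\bar x)$, a valid state satisfies both $f(\bar x)-f^\star\le\Delta$ and $x^\star\in S(\ell,\Delta)$.

The algorithm runs in phases, each of which replaces $\Delta$ by $3\Delta/4$. Let $f_0$ be the value of $f(\bar x)$ at the start of a phase, and let $J=\lfloor\log_2n\rfloor$. The phase uses an orthogonal decomposition $\R^n=F_0\oplus\dots\oplus F_J$ with $\dim F_j\le2^j$. Write $P_j=P_{F_j}$ and set
\[
\alpha=\frac1{2N},\qquad
\tau_j=\frac{(1-\alpha)2^{-j}}{2-2^{-J}},\qquad
M=8L\alpha\sum_{j=0}^J2^jP_j .
\]
Then $\alpha+\sum_j\tau_j=1$ and $2^{-j}/4\le\tau_j\le2^{-j}$.

Each $F_j$ has its own compensation point $\tilde x_j$, initially $\bar x$, and its own compensation $\delta_j\in F_j$. By~\eqref{eq:fd}, $O(2^j)$ evaluations suffice to compute $\delta_j$ with
\begin{equation}\label{eq:comp}
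\|\delta_j-P_j\nabla r(\tilde x_j)\|_{M^{-1}}^2\le\frac{\Delta}{8(J+1)} .
\end{equation}
Algorithm~\ref{alg:step} takes compensated steps from a given center $z\in\R^n$. The counter $i$ is zero at the start of the phase and persists between calls, as do $\bar x$, $\tilde x_j$, and $\delta_j$. The centers will be supplied by the cutting-plane method of Section~\ref{sec:game}.

\begin{algorithm}
\caption{Compensated steps from the center $z$}\label{alg:step}
\begin{algorithmic}[1]
\While{$i<\lceil4(J+1)N\rceil$}
\State $\delta\gets\sum_j\delta_j$
\State $u\gets\argmin_{x\in X}\ \hat f(x)+\ip\delta x+\frac12\|x-z\|_M^2$ \Comment{Uses the model only}
\State $x_+\gets\alpha u+\sum_j\tau_j\tilde x_j$
\If{$f(x_+)>\sum_j\tau_jf(\tilde x_j)+\alpha(f_0-\Delta/2)$} \Comment{One evaluation}
\State \Return ``rejected''
\EndIf
\State $i\gets i+1$, and $\bar x\gets x_+$ if $f(x_+)<f(\bar x)$
\State For each $j$ such that $2^j$ divides $i$, set $\tilde x_j\gets\bar x$ and recompute $\delta_j$.
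\EndWhile
\State \Return ``finished''
\end{algorithmic}
\end{algorithm}

\section{Main result}

This section proves Theorem~\ref{thm:main}. We first choose the subspaces $F_j$ and analyze Algorithm~\ref{alg:step}. We then construct the centers, count the evaluations, and prove the lower bound.

\subsection{Choice of the subspaces}

The following proposition converts radii of projections into Gaussian widths. Its proof uses the halving argument of Milman and Pisier~\cite{pisier}.

\begin{proposition}\label{prop:split}
For every nonempty compact convex $S\subset\R^n$, there is an orthogonal decomposition $\R^n=F_0\oplus\dots\oplus F_J$ with $\dim F_j\le2^j$ such that
\[
\omega\big(P_j(S-S)\big)\le C\,2^{j/2}\log^2(2n)\,\rho_{2^{j-3}}(S)\qquad\text{for all } j\ge3 .
\]
\end{proposition}

\begin{proof}
We first show that, for every symmetric compact convex $\cC\subset\R^d$ and every $1\le k\le d$, some subspace $F$ of codimension $k-1$ satisfies
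\begin{equation}\label{eq:halve}
\omega(P_F\cC)\le \frac{Cd\log(2d)}{\sqrt k}\,\rho_{\lceil k/2\rceil}(\cC).
\end{equation}
By adding a small ball and taking a limit, we may assume that $\cC$ has nonempty interior. Take $A$ from (F1), with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Let $F$ be spanned by the eigenvectors numbered $k,\dots,d$, and $F'$ by those numbered $1,\dots,k$. The expectation of a convex function of a centered Gaussian vector increases with the covariance. Since $P_F\preceq\sigma_k^2A^{-2}$ and $\sigma_k^2P_{F'}\preceq A^2$, we obtain
\[
\omega(P_F\cC)\le C\sigma_kd\log(2d),\qquad \E\|P_{F'}Z\|_\cC\le1/\sigma_k .
\]
Applying (F2) to $\cC\cap F'$ gives $\rho_{\lceil k/2\rceil}(\cC)\ge c\sigma_k\sqrt k$, which proves~\eqref{eq:halve}.

Next we show that
\begin{equation}\label{eq:sym}
\rho_m(S-S)\le C\log(2m)\,\rho_{\lceil m/4\rceil}(S).
\end{equation}
Let $K$ be an $m$-dimensional projection of $S$ such that $K-K$ contains a ball of radius $\rho>0$. The function $x\mapsto\vol(K\cap(x-K))$ is supported on $2K$ and has integral $(\vol K)^2$. After translating $K$, the body $\cC=K\cap(-K)$ therefore satisfies
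\[
\vol\cC\ge2^{-m}\vol K\ge8^{-m}\vol(K-K).
\]
Since $\cC\subset K-K$, a maximal packing by translates of $\cC/2$ shows that $K-K$ is covered by $24^m$ translates of $\cC$. Apply~\eqref{eq:halve} to $\cC$ with $k=\lceil m/2\rceil$. Then $\dim F\ge m/2$, and $24^m$ translates of $P_F\cC$ cover a ball of radius $\rho$ in $F$. Urysohn's inequality gives $\omega(P_F\cC)\ge c\sqrt m\rho$. Together with~\eqref{eq:halve} and $\cC\subset K$, this proves~\eqref{eq:sym}.

Finally, let $H_J=\R^n$. For $j=J,\dots,0$, apply~\eqref{eq:halve} to $P_{H_j}(S-S)$ with $k=2^j$ to obtain $F_j\subset H_j$, and let $H_{j-1}$ be its orthogonal complement in $H_j$. Then $\dim H_{j-1}=2^j-1$ and $\dim F_j\le2^j$. The claimed bound follows from~\eqref{eq:halve} and~\eqref{eq:sym}.
\end{proof}

\subsection{Progress of the compensated steps}

Both outcomes of Algorithm~\ref{alg:step} are useful. Accepted steps reduce the cost.

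\begin{proposition}\label{prop:accept}
If Algorithm~\ref{alg:step} returns ``finished,'' then $f(\bar x)\le f_0-\Delta/4$. The accepted steps and the compensations of one phase use $O(N\log^2(2n))$ evaluations in total.
\end{proposition}

\begin{proof}
Let $\phi_i$ be the value of $f(\bar x)-f_0+\Delta/2$ after $i$ accepted steps, and put $\phi_i=\Delta/2$ for $i\le0$. This sequence is nonincreasing. After $i$ steps, the point $\tilde x_j$ is at most $2^j-1$ steps old. The acceptance test therefore gives
\[
\phi_{i+1}\le\sum_j\tau_j\phi_{i+1-2^j}.
\]
Let $\bar\imath=\lceil4(J+1)N\rceil$. We may assume that $\phi_{\bar\imath}>0$. Summing over $0\le i<\bar\imath$ yields
\[
\sum_{i=1}^{\bar\imath}\phi_i\le(1-\alpha)\sum_{i=1}^{\bar\imath}\phi_i+\frac\Delta2\sum_j\tau_j2^j .
\]
Thus $\alpha\bar\imath\phi_{\bar\imath}\le(J+1)\Delta/2$, so $\phi_{\bar\imath}\le\Delta/4$. The compensation $\delta_j$ is computed at most $1+\bar\imath/2^j$ times, at a cost of $O(2^j)$ each, which gives the count.
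\end{proof}

A rejected step provides an affine lower bound on $f$ whose value at $z$ is large relative to its slope. In the notation of that step, define $q=\alpha z+\sum_j\tau_j\tilde x_j$ and
\begin{align}
\ell_u(x)&=\hat f(u)+\ip{M(z-u)-\delta}{x-u},\notag\\
\varphi(x)&=\ell_u(x)+r(q)+\ip{\nabla r(q)}{x-q}.\label{eq:cut}
\end{align}
The function $\ell_u$ is known, and the optimality of $u$ implies $\ell_u\le\hat f$ on $X$. Convexity of $r$ gives $\varphi\le\ell_u+r$. The slope $G=\nabla\varphi$ is not known.

\begin{proposition}\label{prop:reject}
If the step is rejected, then
\[
\varphi(z)-(f_0-3\Delta/4)\ \ge\ \frac\Delta8+\frac12\|G\|_{M^{-1}}^2\ \ge\ \frac{\sqrt\Delta}2\|G\|_{M^{-1}} .
\]
\end{proposition}

\begin{proof}
Let $r_q$ be the linearization of $r$ at $q$. Put $d=z-u$ and $e=\nabla r(q)-\delta$, so that $G=Md+e$. Since $x_+-q=-\alpha d$ and $L\alpha I\preceq M$,
\[
r(x_+)\le\alpha r_q(u)+\sum_j\tau_jr_q(\tilde x_j)+\frac\alpha2\|d\|_M^2 .
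\]
A convex $L$-smooth function satisfies $r(x)-r_q(x)\ge\|\nabla r(x)-\nabla r(q)\|^2/(2L)$. Using $\tau_j\ge2^{-j}/4$ and then~\eqref{eq:comp}, we get
\[
\sum_j\tau_j\big(r(\tilde x_j)-r_q(\tilde x_j)\big)
\ge\alpha\sum_j\big\|P_j(\nabla r(q)-\nabla r(\tilde x_j))\big\|_{M^{-1}}^2
\ge\alpha\Big(\frac12\|e\|_{M^{-1}}^2-\frac\Delta8\Big).
\]
Combine these bounds with the convexity of $\hat f$ and with $\varphi(u)=\varphi(z)-\|d\|_M^2-\ip ed$. This gives
\begin{align*}
f(x_+)-\sum_j\tau_jf(\tilde x_j)
&\le\alpha\Big(\varphi(u)+\frac12\|d\|_M^2-\frac12\|e\|_{M^{-1}}^2+\frac\Delta8\Big)\\
&=\alpha\Big(\varphi(z)-\frac12\|G\|_{M^{-1}}^2+\frac\Delta8\Big).
\end{align*}
On rejection, the left-hand side exceeds $\alpha(f_0-\Delta/2)$. This proves the first inequality. The second is the inequality of arithmetic and geometric means.
\end{proof}

\subsection{Cutting planes with hidden normals}\label{sec:game}

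By~\eqref{eq:fd}, we can measure inner products with $G$ at any later time, at a constant cost each. This leads to the following game.

\begin{definition}[Cutting game]
Let $K\subset\R^n$ be compact and convex. In round $t$, the player announces $z_t\in\R^n$. The opponent, as a function of $z_1,\dots,z_t$, either resigns or chooses a hidden vector $g_t$ with $\|g_t\|\le1$. In a \emph{measurement}, the player chooses $s\le t$, a vector $v$, and a tolerance $\eta>0$, and receives $\ip{g_s}v$ up to an error of at most $\eta$. The answer is a function of $z_1,\dots,z_s$, $v$, and $\eta$. A \emph{certificate} is a list of weights $\mu_s\ge0$ such that
\begin{equation}\label{eq:cert}
\sum_s\mu_s\big(1+\ip{g_s}{x-z_s}\big)>0\qquad\text{for all }x\in K .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:game}
Suppose that $0\in K$ and that $\|x\|\le D$ on $K$. Let $E$ be a subspace of dimension $k$, and let $\omega=\omega(P_E^\perp(K-K))$. For $0<p\le1/2$, set
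\[
\Lambda_0=\log(2+k+\omega+D+1/p),\qquad T=\lceil C_0(1+k+\omega)\Lambda_0^4/p\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. There is a randomized player that uses at most $T$ rounds and $O(T^2\Lambda_0)$ measurements and, with probability at least $1-p$, either sees the opponent resign or outputs a certificate.
\end{theorem}

The bounds do not depend on $n$, so the normals are in general known only through noisy sketches. The difficulty is that later cuts, and hence the final weights, depend on the noise in the earlier sketches. Such dependence can defeat a linear sketch~\cite{hardt}. We avoid it by making the successive changes of the weight vector \emph{exactly orthogonal}. Each change then reads a fresh part of the stored Gaussian noise.

We need two lemmas. The first produces sketches with Gaussian noise by rejection sampling, in the spirit of~\cite{brennan}.

\begin{lemma}\label{lem:copy}
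Let $\|\gamma\|\le1$, and let $T$ be a sufficiently large integer. Using $O(T\log T)$ measurements of $\gamma$, one can generate a vector whose law is within total variation distance $T^{-2}$ of $\mathcal N(\gamma,I/T)$.
\end{lemma}

\begin{proof}
Let $\theta=1+\lceil\sqrt{8\log T}\rceil$. Draw $v\sim\mathcal N(0,I)$, measure $y=\ip\gamma v$, and accept $v$ with probability $\min\{1,e^{y/\theta-1}\}$. Suppose first that $y$ is exact. Weighting $\mathcal N(0,I)$ by $e^{y/\theta}$ gives $\mathcal N(\gamma/\theta,I)$, under which $y>\theta$ has probability at most $e^{-(\theta-1)^2/2}\le T^{-4}$. The law of an accepted vector is thus within $T^{-4}$ of $\mathcal N(\gamma/\theta,I)$. Output $\theta$ times the average of $T\theta^2$ accepted vectors.

The acceptance probability is at least $1/(2e)$, so $CT\theta^2$ trials suffice except with probability $e^{-T}$. Measuring to tolerance $T^{-4}$ changes each decision with probability at most $T^{-4}$. The sum of these errors is below $T^{-2}$.
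\end{proof}

The second lemma shows that a sum of hidden vectors can be kept small by forbidding two more directions at each step. Its potential is a Gaussian smoothing of a support function, as in~\cite{abernethy}, from which some variance is removed as the game proceeds.

\begin{lemma}\label{lem:steer}
Let $\cC$ be symmetric, compact, and convex, with $\omega=\omega(\cC)$, and let $T\ge8$. At step $i=1,\dots,T$, a player chooses a subspace $V_i$. A vector $h_i$ is then chosen, depending arbitrarily on the past, with $\|h_i\|\le1$ and $\|P_{V_i}h_i\|\le1/T$. The player observes $h_i+Z_i/\sqrt T$ and $h_i+Z_i'/\sqrt T$, where $Z_i$ and $Z_i'$ are standard Gaussian vectors independent of each other, of $h_i$, and of the past. The player can choose nested subspaces with $\dim V_i\le2i$ such that
\[
\E\Big\|\sum_{i=1}^Th_i\Big\|_\cC^*\le C\omega\sqrt{\log T}.
\]
\end{lemma}

\begin{proof}
We may assume that $\omega>0$. The function $\psi(y)=\E\|y+Z\|_\cC^*$ is smooth and convex. It is $2\omega$-Lipschitz, because $\omega\ge\E|\ip Zx|\ge\|x\|/2$ for $x\in\cC$. Gaussian integration by parts gives $\tr\nabla^2\psi(y)=\E\ip{x(y+Z)}Z\le\omega$, where $x(\cdot)\in\cC$ is a maximizer in the support function. Set $b=768$ and $\sigma^2=2b\log T$. For a subspace $U$, define
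\[
\Phi_U(y)=\E\,\psi\big(y+\sigma Z+\sqrt b\,P_U^\perp Z'\big),
\]
where $Z'$ is an independent copy of $Z$. This function inherits both bounds, and $\Phi_U(y)\ge\|y\|_\cC^*$.

We need a stability estimate. If $F(y)=\E F_0(y+\sigma Z)$ with $0\le F_0\le\omega$, then
\begin{equation}\label{eq:stable}
F(y+v)\le e^{1+\|v\|^2/(4b)}\big(F(y)+\omega/T\big).
\end{equation}
Indeed, with $a=\log T$, H\"older's inequality applied to the Gaussian likelihood ratio bounds $F(y+v)$ by $\omega^{1/a}F(y)^{1-1/a}e^{(a-1)\|v\|^2/(2\sigma^2)}$, and $T^{1/a}=e$. The factor in~\eqref{eq:stable} is at most $4$ when $\|v\|\le1$. Its expectation is at most $e\sqrt2<4$ when $v$ is a one-dimensional centered Gaussian with variance at most $b$.

The player maintains a vector $Y$ and a subspace $U$, both initially zero. At each step, it enlarges its subspace to contain $U$ and $\nabla\Phi_U(Y)$. Let $\Sigma=\nabla^2\Phi_U(Y)$. Let $Q$ project onto the eigenvectors of $P_U^\perp\Sigma P_U^\perp$ with eigenvalues above $\omega/T$, so that $Q$ has rank at most $T$. Dropping the index $i$, let $v=Q(h+Z'/\sqrt T)$ and $\hat v=v/\|v\|$, with $\hat v=0$ if $v=0$. The update is
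\[
U_+=U+\R\hat v,\qquad Y_+=Y+h+Z/\sqrt T .
\]

We estimate the change of the potential in three parts. First, the gradient $\nabla\Phi_U(Y)$ lies in $V_i$, so its inner product with $h$ is at most $2\omega/T$. Taylor's formula and~\eqref{eq:stable}, applied to the second derivative along $h$, give
\begin{equation}\label{eq:s1}
\Phi_U(Y+h)\le\Phi_U(Y)+2h^\top\Sigma h+O(\omega/T).
\end{equation}

Second, let $\Phi^{(s)}$ be the convolution of $\Phi_{U_+}$ with $\mathcal N(0,s\hat v\hat v^\top)$, so that $\Phi^{(b)}=\Phi_U$. Apply~\eqref{eq:stable} once for the shift by $h$ and once for the remaining convolution. For $0\le s\le b$, this gives
\[
\hat v^\top\nabla^2\Phi^{(s)}(Y+h)\hat v\ge\hat v^\top\Sigma\hat v/16-O(\omega/T).
\]
The left-hand side is twice the derivative of $\Phi^{(s)}(Y+h)$ in $s$. Since $b/32=24$, integration yields
\begin{equation}\label{eq:s2}
\Phi_{U_+}(Y+h)\le\Phi_U(Y+h)-24\,\hat v^\top\Sigma\hat v+O(\omega/T).
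\end{equation}
The event $\|QZ'\|^2\le4T$ is symmetric in $Z'$ and has probability at least $3/4$. On this event, $\|v\|\le3$. Therefore
\begin{equation}\label{eq:s3}
\E_{Z'}\,\hat v^\top\Sigma\hat v\ge\tfrac1{12}(Qh)^\top\Sigma(Qh)\ge\tfrac1{12}h^\top\Sigma h-O(\omega/T),
\end{equation}
where the last step uses the definition of $Q$, $\|P_Uh\|\le1/T$, and $\|\Sigma\|\le\omega$.

Third, by the heat equation and the trace bound, adding $Z/\sqrt T$ increases $\Phi_{U_+}$ by at most $\omega/(2T)$ in expectation. Together with~\eqref{eq:s1}--\eqref{eq:s3}, this shows that the expected potential increases by $O(\omega/T)$ per step. Its initial value is $O(\omega\sqrt{\log T})$. Finally, the last value of $Y$ differs from $\sum_ih_i$ by a standard Gaussian vector, whose expected seminorm is $\omega$.
\end{proof}

We can now construct the player. The orthogonal increments below are analogues of the recursive residuals of least squares~\cite{brown}. The scaling of cuts by their leverage is in the spirit of Vaidya~\cite{vaidya}, and the multiplicative potential is taken from~\cite{prod}.

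\begin{proof}[Proof of Theorem~\ref{thm:game}]
Set
\[
\kappa=2\log(4T),\qquad \eps_0=\frac1{T(1+D)},\qquad B_0=8\kappa^2\log\frac{8T}{\eps_0^2},\qquad B=\lceil16B_0\rceil .
\]
Then $B=O((\Lambda_0+\log C_0)^3)$, and $T\ge8B_0(k+2)$ when $C_0$ is large. Divide the rounds into blocks of length $B$. During block $i$, the player uses the subspace $V=E+V_i$, where $V_i$ comes from Lemma~\ref{lem:steer} with $\cC=P_E^\perp(K-K)$. The observations for that lemma are specified in Step~4. At all times,
\begin{equation}\label{eq:dimV}
\dim V\le k+2\lceil T/B\rceil\le T/(4B_0).
\end{equation}

\medskip\noindent\emph{Step 1: The strategy.}
Consider a matrix $\Gamma\in\R^{2T\times n}$ whose rows $\gamma_s$ are initially zero. Row $t\le T$ will be set to $a_tg_t$ for a known $a_t\in(0,1]$. The other $T$ rows are auxiliary. The player measures each row once along each vector of a growing orthonormal basis of $V$. This gives a known matrix $\hat\Gamma$ with rows $\hat\gamma_s\in V$. The tolerances are chosen so that $\|\hat\gamma_s-P_V\gamma_s\|\le\eps_0/(2T)$, and auxiliary rows are known exactly.

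The player also keeps a subspace $\cR\subset\R^{2T}$, supported on the rows created so far, such that $\hat\Gamma^\top\colon\cR\to V$ is a bijection. Denote its inverse by $\Xi$. We start from $V=\{0\}$ and $\cR=\{0\}$ and add the required basis vectors one at a time. When a unit vector $v\perp V$ is added to $V$, the player sets an unused auxiliary row $s$ equal to $\eps_0v$ and adds the coordinate vector $\mathbf e_s$ to $\cR$. The new map is block triangular. It is again a bijection, and its absolute determinant is multiplied by $\eps_0$.

Finally, the player keeps vectors $\lambda,o,\pi\in\R^{2T}$, initially zero. Round $t$ proceeds as follows.
\begin{enumerate}
\item Announce $z_t=\Xi^\top(o-\kappa\pi/16)\in V$.
\item Measure $g_t$ on $V$ to obtain $\hat g\in V$. Use the tolerance above, reduced if necessary so that $|\ip{\hat g-g_t}{z_t}|\le1/2$.
\item For $u_t=g_t-\Gamma^\top\Xi\hat g$, compute an estimate $\nu$ with $\|u_t\|\le\nu\le2\|u_t\|+1$.
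\item With the convention $1/0=\infty$, set
\[
a_t=\min\Big\{1,\ \frac1{2\kappa\|\Xi\hat g\|},\ \frac9\nu\Big\},\qquad
\xi_t=a_t\Xi\hat g,\qquad \beta_t=\mathbf e_t-\xi_t .
\]
\item Set $\gamma_t=a_tg_t$, $\hat\gamma_t=a_t\hat g$, $o_t=\ip{\hat\gamma_t}{z_t}$, and $\pi_t=1$. Multiply $\pi_s$ by $1+\kappa\xi_{t,s}$ for each $s<t$. Add $\beta_t$ to $\lambda$.
\item Replace $\cR$ by the orthogonal complement of $\beta_t$ in $\cR\oplus\R\mathbf e_t$.
\end{enumerate}
The player stops after round $t$ if $\lambda_s\le1/2$ for some $s\le t$, or if $t=T$. It outputs $\mu_s=\lambda_sa_s$ for $s\le t$. These weights are nonnegative because $\|\xi_t\|\le1/(2\kappa)\le1/2$.

The vector $u_t$ is a known linear combination of $g_t$ and the existing rows. An inner product with $u_t$ therefore costs at most $T$ measurements. By concentration of the $\chi^2$ distribution, $O(\log T)$ fresh Gaussian directions give $\nu$, except with probability $T^{-2}$. For the analysis, we end the run at the first incorrect estimate and count this as a failure.

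\medskip\noindent\emph{Step 2: At most $T/2$ rounds have $a_t<1$.}
The kernel of $\hat\Gamma^\top$ on $\cR\oplus\R\mathbf e_t$ is spanned by $\beta_t$. The last instruction therefore preserves the bijection. By the matrix determinant lemma, it multiplies the squared determinant by $1+\|\xi_t\|^2$. Since $\|\hat\Gamma\|^2\le8T$,
\[
\sum_t\log(1+\|\xi_t\|^2)\le\dim V\cdot\log(8T/\eps_0^2).
\]
By~\eqref{eq:dimV}, at most $B_0\dim V\le T/4$ rounds have $\|\xi_t\|=1/(2\kappa)$.

The last instruction also makes all later vectors $\beta_{t'}$ orthogonal to $\beta_t$. Thus the $\beta_t$ are pairwise orthogonal, with $1\le\|\beta_t\|^2\le1+1/(4\kappa^2)\le2$. Put $y_t=\Gamma^\top\beta_t=a_tu_t$. The choice of $a_t$ and the identity $\hat\Gamma^\top\beta_t=0$ in round $t$ give
\begin{equation}\label{eq:yt}
\|y_t\|\le9,\qquad \|P_Vy_t\|\le\eps_0,
\end{equation}
where $V$ is the subspace used in that round. Bessel's inequality gives $\sum_t\|y_t\|^2\le2\|\Gamma\|_F^2\le4T$. If $a_t=9/\nu<1$, then $\|y_t\|\ge9(\nu-1)/(2\nu)\ge4$. This also happens in at most $T/4$ rounds.

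\medskip\noindent\emph{Step 3: A sufficient condition for a certificate.}
Fix a round $s$. Bessel's inequality gives $\sum_t\beta_{t,s}^2/\|\beta_t\|^2\le1$, and the term $t=s$ alone is at least $(1+1/(4\kappa^2))^{-1}$. Hence $\sum_{t>s}\xi_{t,s}^2\le1/(4\kappa^2)$. Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, at all later times we have
\begin{equation}\label{eq:pi}
\pi_s\ge\exp\big(\kappa(1-\lambda_s)-1/4\big).
\end{equation}
The choice of $z_t$ gives $\ip{\beta_t}o=-\kappa\ip{\xi_t}\pi/16$, with $\pi$ taken before its update. Summing up to the last round $t$ yields
\[
\ip\lambda o=\frac1{16}\Big(t-\sum_{s\le t}\pi_s\Big).
\]
If the player stops with some $\lambda_s\le1/2$, then~\eqref{eq:pi} gives $\pi_s\ge2T$, so $\ip\lambda o\le-T/16$. Otherwise $t=T$, and we have $\ip\lambda o\le T/16$ and, by Step~2, $\sum_s\mu_s\ge T/4$. In both cases,
\[
\frac12\sum_s\mu_s-\ip\lambda o\ge\frac T{16}.
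\]
Let $y=\Gamma^\top\lambda=\sum_ty_t$ and $x\in K$. The auxiliary rows are orthogonal, so their contribution to $\ip yx$ is at most $\eps_0\|\lambda\|D\le1$ in absolute value. By~\eqref{eq:yt}, $|\ip{P_Ey}x|\le T\eps_0D\le1$. Also, $P_E^\perp x\in\cC$ and $|a_s\ip{g_s}{z_s}-o_s|\le a_s/2$. Therefore
\begin{equation}\label{eq:suff}
\sum_s\mu_s\big(1+\ip{g_s}{x-z_s}\big)\ge\frac T{16}-2-\|y\|_\cC^* .
\end{equation}

\medskip\noindent\emph{Step 4: Control of $y$.}
When a row is created, the player stores two independent sketches of it, using Lemma~\ref{lem:copy}. For an auxiliary row, it samples them directly. The measurements made for this purpose are used nowhere else. By coupling, at a cost of $2/T$ in probability, we may assume that the sketches are the rows of $\Gamma+\mathbf Z/\sqrt T$ and $\Gamma+\mathbf Z'/\sqrt T$. Here $\mathbf Z$ and $\mathbf Z'$ are standard Gaussian matrices, independent of each other and of all other randomness.

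Let $b_i$ be the sum of $\beta_t/(9B)$ over block $i$, taking $\beta_t=0$ after the run has ended, and let $h_i=\Gamma^\top b_i$. Then $\|b_i\|\le1$. By~\eqref{eq:yt}, $\|h_i\|\le1$ and $\|P_{V_i}h_i\|\le1/T$. At the end of block $i$, the player computes
\[
h_i+\mathbf Z^\top b_i/\sqrt T\qquad\text{and}\qquad h_i+\mathbf Z'^\top b_i/\sqrt T .
\]
This is the only way in which the stored sketches are read.

Condition on all randomness other than $\mathbf Z$ and $\mathbf Z'$. The entire run through block $i$, including $b_i$ and $h_i$, is then a function of $\mathbf Z^\top b_{i'}$ and $\mathbf Z'^\top b_{i'}$ for $i'<i$. By induction and rotational invariance, given these vectors, the restrictions of $\mathbf Z^\top$ and $\mathbf Z'^\top$ to $\{b_1,\dots,b_{i-1}\}^\perp$ remain independent standard Gaussian maps. This is the usual Gaussian conditioning argument~\cite{bayati}. By Step~2, $b_i$ lies in that complement. The two noise vectors are thus conditionally independent with law $\mathcal N(0,\|b_i\|^2I/T)$. After the player adds independent noise to raise their covariance to $I/T$, they are the observations required by Lemma~\ref{lem:steer}.

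Since $y=9B\sum_ih_i$, the lemma gives $\E\|y\|_\cC^*\le CB\omega\sqrt{\log T}$. By Markov's inequality, the right-hand side of~\eqref{eq:suff} is positive except with probability $p/2$, provided $C_0$ is large. The coupling and the estimates $\nu$ contribute at most $3/T\le p/2$ to the failure probability.

Finally, the matrix $\hat\Gamma$ uses at most $T^2$ measurements. The estimates $\nu$ and the stored sketches use $O(T^2\log T)$ measurements.
\end{proof}

\subsection{Number of function evaluations}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
To initialize, use $n+1$ evaluations to obtain a vector $g$ within $LR$ of $\nabla r$ at some point of $X$. Let $\bar x$ minimize $\hat f+\ip g\cdot$ on $X$, and let $\ell(x)=\hat f(\bar x)-\ip g{x-\bar x}$. Then $\ell\le\hat f$, and
\[
\ell(x^\star)+r(x^\star)\ge f(\bar x)+\ip{\nabla r(\bar x)-g}{x^\star-\bar x}\ge f(\bar x)-2LR^2 .
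\]
The state is therefore valid with $\Delta=2LR^2$. We run phases until $\Delta\le\eps$ and return $\bar x$. There are $O(\Lambda)$ phases.

Consider a phase that starts from a valid state, and let $S=S(\ell,\Delta)$. (If $S$ is empty, an earlier phase has failed, and the algorithm stops.) Choose $x_0\in S$, and choose the subspaces $F_j$ by Proposition~\ref{prop:split}.\footnote{Only~\eqref{eq:width} is needed. After doubling its constant, we may take the first decomposition that satisfies it in a fixed countable dense family. This makes the choice measurable.} Define
\[
W=\frac{\sqrt\Delta}4M^{-1/2},\qquad K=W^{-1}(S-x_0),\qquad E=\bigoplus_{2^j\le8\sqrt N}F_j .
\]
We have $W^{-1}=8\sqrt{L/(N\Delta)}\sum_j2^{j/2}P_j$. Hence we may take $D=8R\sqrt{L/\eps}$, and $\dim E\le16\sqrt N$. If $2^j>8\sqrt N$, then $m=2^{j-3}$ satisfies $m^2>N$, so~\eqref{eq:index} forces $\chi_m\le N/m$. Proposition~\ref{prop:split} now gives
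\begin{equation}\label{eq:width}
\omega\big(P_E^\perp(K-K)\big)\le\sum_{2^j>8\sqrt N}\frac{C\,2^j\log^2(2n)}{\sqrt N}\,\chi_{2^{j-3}}\le C\sqrt N\Lambda^3 .
\end{equation}

Run the player of Theorem~\ref{thm:game} on $K$ against the following opponent. Given $z_t$, call Algorithm~\ref{alg:step} with the center $z=x_0+Wz_t$. If it returns ``finished,'' resign. If it returns ``rejected,'' let $\ell_t$, $\varphi_t$, and $G_t$ be the objects in~\eqref{eq:cut}. The number $\varphi_t(z)-f_0+3\Delta/4$ is at least $\Delta/8$. By~\eqref{eq:fd}, two evaluations give a number $\zeta_t$ that is at most this number and at least half of it. Set $g_t=WG_t/\zeta_t$. Proposition~\ref{prop:reject} gives $\|g_t\|\le1$, and
\begin{equation}\label{eq:norm}
\frac{\varphi_t(x_0+Wx)-f_0+3\Delta/4}{\zeta_t}\ge1+\ip{g_t}{x-z_t}\qquad\text{for all }x .
\end{equation}
The vector $G_t$ is a gradient of $r$ at a known point plus a known vector. Each measurement therefore costs at most two evaluations. This opponent is deterministic given the state at the start of the phase.

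If the opponent resigns, Proposition~\ref{prop:accept} shows that $(\bar x,\ell,3\Delta/4)$ is valid. If the player outputs weights, let $\ell'$ be the average of the known minorants $\ell_t$ with weights proportional to $\mu_t/\zeta_t$. Suppose the weights form a certificate. Apply~\eqref{eq:cert} and~\eqref{eq:norm} at $W^{-1}(x^\star-x_0)\in K$, and use $\varphi_t\le\ell_t+r$. This gives
\[
\ell'(x^\star)+r(x^\star)\ge f_0-3\Delta/4\ge f(\bar x)-3\Delta/4,
\]
so $(\bar x,\ell',3\Delta/4)$ is valid.

Take $p=c/\Lambda$, so that all phases succeed with probability at least $2/3$. Since $N\le n+n^2$, we have $\Lambda_0=O(\Lambda)$, and~\eqref{eq:width} gives $T=O(\sqrt N\Lambda^8)$. In one phase, the measurements use $O(N\Lambda^{17})$ evaluations, the rejected steps use $O(T)$, and the remaining operations use $O(N\Lambda^2)$ by Proposition~\ref{prop:accept}. These counts also hold after a failure. Summing over the phases proves the bound.
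\end{proof}

\subsection{Optimality}

The bound in terms of $\cD$ follows the reduction in~\cite[Theorem 3.2]{dorn}. The term $n$ needs a separate argument, because it must hold for every shape of $X$.

\begin{proposition}\label{prop:linear}
For every model and every $\eps>0$, we have $N^\star>n/8-1$.
\end{proposition}

\begin{proof}
Let $\cC$ be the unit ball of the norm $\|y\|_\cC=\max_{x,x'\in X}\ip y{x-x'}$, and draw $y$ uniformly from $\cC$. Run an optimal algorithm twice on each of the residuals $\pm\theta\ip y\cdot$, and evaluate the residual at the four outputs. This uses $4(N^\star+1)$ linear measurements of $y$. With probability at least $7/9$, it determines $\|y\|_\cC$ to within $2(\eps+\max_X\hat f-\min_X\hat f)/\theta$. For $\theta$ large enough, it therefore decides whether $\|y\|_\cC\le s$, where $s=4^{-1/n}$, with error probability below $1/4$.

Suppose that $4(N^\star+1)\le n/2$. Fix the random seed and orthogonalize the measurement directions successively. By Fubini's theorem, given the answers, $y$ is uniform on $\cC\cap H$ for an affine subspace $H$ of dimension $d\ge n/2$. Let $H_0$ be the parallel subspace through the origin. Convexity gives
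\[
\cC\cap H\supset(s\cC\cap H)+(1-s)(\cC\cap H_0).
\]
By symmetry and the Brunn--Minkowski inequality, $\vol_d(\cC\cap H_0)\ge\vol_d(\cC\cap H)$. A second application of that inequality gives $\vol_d(s\cC\cap H)\le s^d\vol_d(\cC\cap H)$. The conditional probability of $\|y\|_\cC\le s$ is thus at most $s^d\le1/2$. The best decision is always ``no,'' and its error probability is $s^n=1/4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $\cD\le16n$, use Proposition~\ref{prop:linear}. Otherwise, there are $m$, $\Delta\ge\eps$, and a section $S=S(\ell,\Delta)$ such that $\rho=\rho_m(S)$ satisfies
\[
m\min\{m,\rho\sqrt{L/\Delta}\}\ge\cD/2>8n .
\]
In particular, $2\Delta\le L\rho^2/32$. Choose $P\in\R^{m\times n}$ with orthonormal rows such that $PS$ contains a ball of radius $\rho$, with center $v_0$. Given a function $\phi$ in the class of (F4), set $r(x)=\phi(Px-v_0)-\ell(x)$. This residual is admissible, and each of its values requires one value of $\phi$.

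The function $\hat f-\ell$ is nonnegative on $X$ and at most $\Delta$ on $S$. Hence $f^\star\le\min\phi+\Delta$, and any $\eps$-minimizer $x$ of $f$ satisfies $\phi(Px-v_0)\le\min\phi+2\Delta$. Applying (F4) with $\eps'=2\Delta$ gives $N^\star\ge c\cD$.
\end{proof}

\section{Examples}

\subsection{Quadratic models with arbitrary constraints}

Let $\hat f(x)=x^\top Px/2+\psi(x)$, where $P\succeq0$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\psi$ is any continuous convex function on $X$. If $x$ and $x'$ belong to $S(\ell,\Delta)$, evaluating $\hat f-\ell\ge0$ at their midpoint gives $(x-x')^\top P(x-x')\le8\Delta$. Every $m$-dimensional subspace contains a unit vector orthogonal to the first $m-1$ eigenvectors, so $\chi_m\le\sqrt{2L/\lambda_m}$. Also, $\chi_m\le(R/2)\sqrt{L/\eps}$. Therefore
\begin{equation}\label{eq:quad}
N^\star=\tilde O\Big(n+\max_m\,m\min\big\{m,\ \sqrt{L/\lambda_m},\ R\sqrt{L/\eps}\big\}\Big).
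\end{equation}
When $\psi=0$ and $X$ is a centered ball, the section $S(0,\eps)$ attains the smaller of the two bounds on $\chi_m$. In that case~\eqref{eq:quad} is tight for every spectrum.

For instance, suppose the model has no curvature in $k$ directions and curvature at least $L$ in the others. Then $\tilde O(n+k^2)$ evaluations suffice. Up to $\sqrt n$ directions can thus be left unmodeled at only a logarithmic cost.

As a second instance, let $x$ be a sequence of control inputs, and let the model contain the rate penalty $(L/2)\sum_i(x_{i+1}-x_i)^2$. Then
\[
\lambda_m=4L\sin^2\frac{\pi(m-1)}{2n}\ge\frac{4L(m-1)^2}{n^2},
\]
so $\cD\le2n$. Thus $\tilde O(n)$ evaluations suffice, with polylogarithmic dependence on $1/\eps$, under any convex input constraints. The standard guarantee for the accelerated proximal gradient method is $O(nR\sqrt{L/\eps})$ evaluations, since $\lambda_1=0$.

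\subsection{Sparsity and rank constraints}

Let $\hat f=0$ and let $X$ be symmetric. Then $\chi_m=\rho_m(X)\sqrt{L/\eps}$ and $\rho_m(X)\le C\omega(X)/\sqrt m$, while $\rho_n(X)$ is the inradius of $X$. The unit $\ell_1$-ball has width $O(\sqrt{\log(2n)})$ and inradius $n^{-1/2}$. The unit nuclear-norm ball of $\sqrt n\times\sqrt n$ matrices has width $O(n^{1/4})$ and inradius $n^{-1/4}$. Their evaluation complexities are, respectively,
\[
\tilde\Theta\big(n+\min\{n^2,\ n^{1/2}\sqrt{L/\eps}\}\big)
\qquad\text{and}\qquad
\tilde\Theta\big(n+\min\{n^2,\ n^{3/4}\sqrt{L/\eps}\}\big).
\]
In contrast to the unconstrained setting of~\cite{gorbunov}, the output is feasible and the constraint may be active at the solution.

\section{Conclusion}

We have shown that the number of function evaluations needed with a convex model is determined, up to logarithmic factors, by the dimension and by the flatness of the model. Gradient compensation attains this number when the compensation is refreshed on several time scales and the rejected steps are used as cutting planes.

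The result concerns evaluations only, and we make no claim about running time. It assumes exact values, and the algorithm may evaluate the residual outside $X$. For this reason, and because the cost of a feedback gain is not globally convex, it does not directly cover the nonlinear regulator problem of~\cite{qu,li}. It remains open whether the same bound holds when every evaluation must be feasible.

\end{document}
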